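# Structure Learning from Partially Recorded Point Processes: Minimax Observation Time under Strong Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A recording of neuronal spike trains covers a small part of a strongly interacting network. This paper determines how long the recording must be to reveal the direct connections among the recorded nodes. We use the log-linear multi-dimensional temporal point process (MuTPP) model of Zhang, Gao and Jia (2024), allow any number of hidden nodes, and assume only a bound $B$ on the $L_1$-norm of each node's parameters. For every $B$ above an explicit constant, the minimax time for recovering the edges of strength at least $\beta$ among $d$ recorded nodes is

$$\frac{\log d}{\beta^{2}}\,\exp\Big\{\Theta\Big(\sqrt{\log(1/\beta)}\Big)\Big\}.$$

The minimax rate for estimating one weight is $T^{-1/2}\exp\{\Theta(\sqrt{\log T})\}$. We show that: (i) the upper bound is attained from two spike trains at a time, without acyclicity, sparsity, stationarity, mixing or eigenvalue conditions; (ii) the lower bound holds for directed acyclic graphs (DAGs), even if the hidden spike trains and the causal order are disclosed. Thus arbitrary hidden nodes cost less than any power of $T$, while no estimator comes within a power of $\log T$ of the parametric rate.

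**Keywords:** causal structure; hidden confounders; minimax rate; multivariate counting process; Structural Hamming Distance.

## 1 Introduction

Spike trains and user activity logs are commonly modeled as MuTPPs, in which each event changes the conditional intensity functions (CIFs) of other nodes. The scientific target is the signed graph of direct effects. In practice most nodes are not recorded. Hidden nodes act as common inputs and as relays, and both can resemble edges (Brinkman et al., 2018). Strong coupling causes further errors, because distant nodes become good proxies for true parents (Das and Fiete, 2020).

Building on Gao et al. (2024), Zhang et al. (2024) study a model whose log-CIFs are linear in transformed window counts. Their DAG-constrained likelihood estimator recovers the graph when every node is recorded, $d^4/T\to0$, the edge weights dominate $d/\sqrt T$, and the Hessian has eigenvalues bounded away from zero. They ask how much acyclicity contributes to accuracy, and they leave cycles and confounders as open problems.

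Several results are available for related models. Linkerhägner et al. (2026) show that time of order $\log d$ is necessary and sufficient for a class of sparse, weakly coupled Hawkes networks. Mossel and Sridhar (2026) recover the undirected graph of a non-stationary Hawkes process in time $(\log d)^{100}$. Wang and Shojaie (2021) allow hidden nodes under assumptions on the pattern of confounding. Closest to our estimator is the work of De Santis et al. (2022), who detect a synapse from two spike trains when neurons have bounded in-degree and reset after each spike. Their time slots shrink in proportion to the signal, which costs additional powers of $1/\beta$. The principle that an abrupt change in rate separates an effect from slower confounding also appears in duration analysis (Abbring and van den Berg, 2003) and in cross-correlogram methods (Fujisawa et al., 2008).

The difficulty is to know how slow the confounding is. A large hidden network can amplify a single spike, so the smoothness of its influence has to be proved. We determine how fast this influence can be, in both directions. Our contributions are the following.

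- **Recovery at any coupling strength.** An explicit pairwise estimator recovers the signed, directed graph in time $\beta^{-2-o(1)}\log d$, uniformly over all hidden networks, with or without cycles.
- **A matching lower bound.** A feed-forward network can copy a node's covariate with delay $e^{-cn}$ at amplitude $e^{-Cn^2}$. This forces the factor $\exp\{c\sqrt{\log(1/\beta)}\}$.
- **The roles of acyclicity and hubs.** Acyclicity can change at most the constant in this exponent. Bounding the outgoing weights, by contrast, reduces the factor to a power of $\log(1/\beta)$.

Section 2 sets up the model, Section 3 defines the estimator, and Section 4 states the results. Section 5 discusses limitations. Notations and proofs are in Appendices A and B.

## 2 Modeling hidden nodes in MuTPP

### 2.1 The network

Let $\mathcal V$ be a finite set of nodes with counting processes $N_v$, having no events before time 0. We measure time in units of the lag window. Following Zhang et al. (2024), node $v$ has CIF

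$$\lambda_v(t)=\exp\Big\{w_{0,v}+\sum_{u\in\mathcal V}w_{u,v}\,x_u(t-)\Big\},\qquad x_u(t)=g\big(N_u((t-1,t])\big),\tag{1}$$

where $g$ is a known shape function. There is an edge $u\to v$ when $w_{u,v}\ne0$. Cycles and self-loops are allowed unless stated otherwise.

### 2.2 The recovery problem

Only nodes $1,\dots,d$, with $d\ge2$, are recorded on $[0,T]$. The number of other nodes, their parameters and their events are unknown. An estimate is scored by the signed Structural Hamming Distance

$$\mathrm{SHD}=\sum_{1\le i\ne j\le d}\mathrm I\big(\operatorname{sign}\widehat w_{i,j}\neq\operatorname{sign}w_{i,j}\big).$$

The target consists of the true direct edges. A path through hidden nodes must not be reported as an edge.

## 3 Pairwise structure learning

When an isolated event of node $i$ leaves the window, $\lambda_j$ is divided by $\exp\{w_{i,j}g(1)\}$. We estimate this jump by extrapolating to it from both sides.

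Fix an integer $m\ge1$ and a width $h\in(0,1/2]$. Cut the recording into $n_T=\lfloor T/(m+2)\rfloor$ blocks of length $m+2$, and measure time from the start of each block. Call a block *usable* for $(i,j)$ if

- node $i$ has exactly one event in $(m,m+1+h]$, and its time $s$ lies in $(m,m+h]$;
- node $j$ has exactly one event in $(m+1,m+1+h]$, at a time $t$.

For a usable block, put $\Delta=(t-s-1)/h\in(-1,1)$. With $P_k$ the Legendre polynomials, let

$$\kappa(u)=\sum_{k=0}^m(2k+1)P_k(1-2u),\qquad 0\le u\le1 .$$

Orthogonality and $|P_k|\le1$ give

$$\int_0^1\kappa\,p=p(0)\ \text{ for polynomials of degree at most }m,\qquad \int_0^1|\kappa|\le m+1,\qquad|\kappa|\le(m+1)^2.\tag{2}$$

The estimator is

$$\widehat w_{i,j}=\frac1{g(1)}\log\frac{Y^-}{Y^+},\qquad Y^\pm=\sum_{\text{usable blocks}}\kappa(|\Delta|)\,\mathrm I(\pm\Delta>0),\tag{3}$$

with $\widehat w_{i,j}=0$ unless both sums are positive. The estimated graph keeps the entries with $|\widehat w_{i,j}|\ge\beta/2$. No optimization is involved.

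## 4 Statistical properties of structure learning

We use the following conditions.

**C1.** The function $g$ is non-decreasing, $g(0)=0<g(1)$, and $g\le c_0$ for some $c_0\ge1$.

**C2.** For some $B\ge1$ and all $v\in\mathcal V$, $\ |w_{0,v}|+\sum_u|w_{u,v}|\le B$.

**C3.** For recorded nodes $i\ne j$, either $w_{i,j}=0$ or $|w_{i,j}|\ge\beta$.

Conditions C1 and C2 correspond to the boundedness conditions A3 and A4 of Zhang et al. (2024). Condition C3 does not restrict edges that touch hidden nodes. Throughout, $c$ and $C$ denote positive constants depending only on $g$ and $B$.

Let $T^*(d,\beta,\alpha)$ be the infimum of the times $T$ at which some procedure achieves $\mathrm P(\mathrm{SHD}>0)\le\alpha$ for every network satisfying C1–C3. Define $T^*_{\rm DAG}$ in the same way over the networks whose entire graph is acyclic. Put

$$G(\mu)=\sum_{k\ge0}g(k)\frac{e^{-\mu}\mu^k}{k!},\qquad B_0=\max\Big\{1,\frac{1+G(1)}{G'(1)}\Big\}.$$

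**Theorem 1 (Minimax observation time).** *Assume C1 and let $B>B_0$. There are $c,C,\beta_0>0$, depending only on $g$ and $B$, such that for all $d\ge2$, $0<\beta\le\beta_0$ and $0<\alpha\le1/4$,*

$$\frac{\log(d/\alpha)}{\beta^2}\,e^{c\sqrt{\log(1/\beta)}}\ \le\ T^*_{\rm DAG}\ \le\ T^*\ \le\ \frac{\log(d/\alpha)}{\beta^2}\,e^{C\sqrt{\log(1/\beta)}}.$$

*The lower bound remains valid if the procedure is also given all hidden events and a causal order.*

The threshold $B_0$ is moderate. For the shape function $g(k)=\log\{1+\min(k,10)\}$ used in the simulations of Zhang et al. (2024), it is about $3.32$.

**Corollary 1 (Minimax estimation rate).** *Assume C1, let $B>B_0$, and record only nodes 1 and 2. For all large $T$,*

$$\frac{e^{c\sqrt{\log T}}}{\sqrt T}\le\inf_{\widehat w}\ \sup\ \mathrm E|\widehat w-w_{1,2}|\le\frac{e^{C\sqrt{\log T}}}{\sqrt T},$$

*where the supremum is over all networks satisfying C2.*

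### 4.1 Scenario (i): upper bound for arbitrary networks

**Theorem 2 (Accuracy of the pairwise estimator).** *Assume C1 and C2 with any $B\ge1$. Let $0<\beta\le1/2$ and $0<\alpha\le1/4$. In each case below, there are $m$ and $h$, depending only on $(g,B,\beta)$, for which (3) satisfies*

$$\mathrm P\Big(\max_{1\le i\ne j\le d}|\widehat w_{i,j}-w_{i,j}|<\beta/2\Big)\ge1-\alpha .$$

*(i) $T\ge\beta^{-2}\log(d/\alpha)\exp\{C\sqrt{\log(1/\beta)}\}$.*

*(ii) $\sum_v|w_{u,v}|\le B$ for every $u\in\mathcal V$, and $T\ge C\beta^{-2}\log(d/\alpha)\log^5(1/\beta)$.*

The proof uses a special feature of (1). If events are confined to thin strips placed one window apart, the dynamics see only the *order* of their positions within the strips. The probability of an ordering is a polynomial, and $\kappa$ extrapolates polynomials exactly. Bias arises only if at least $m$ points in the strips interact. Influence grows by at most $e^{Cm}$ over a block, so a width $h=e^{-C'm}$ makes the bias about $e^{-m^2}$. Equating this with $\beta$ gives the rate.

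### 4.2 Scenario (ii): lower bound for acyclic networks

The lower bound shows that the same trade-off can be realized by a network.

**Theorem 3 (Imitation of an edge).** *Assume C1 and let $B>B_0$. For every large $n$ divisible by 8, there is an acyclic network satisfying C2, with at most $e^{Cn^2}$ nodes, in which node 1 has no parents and has rate 1, and there is a combination $X=a_0+\sum_{v\ne1}a_vx_v$ such that*

$$|a_0|+\sum_{v\ne 1}|a_v|\le e^{Cn^2},\qquad \sup_{t\ge Cn}\mathrm E\{x_1(t)-X(t)\}^2\le e^{-cn}.$$

An edge of weight $\beta$ out of node 1 can therefore be replaced by the indirect input $\beta X$, with $n$ of order $\sqrt{\log(1/\beta)}$.

**Remark 1.** The coefficients of $x_1-X$ form a vector of norm at least one. Hence, for a fully recorded DAG with $d$ nodes, the smallest eigenvalue of the long-run expected Hessian can be as small as $\exp(-c\sqrt{\log d})$. The eigenvalue condition A6 of Zhang et al. (2024) is thus a real restriction beyond boundedness and acyclicity.

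## 5 Discussion

In model (1), direct effects can be learned at almost the parametric rate whatever the hidden network does. The remaining loss is produced by hubs that drive amplifying populations, and it persists without feedback.

The results have three limitations. **(a)** The constants $c$ and $C$ in the exponents are not matched, and the lower bound is proved only for $B>B_0$. **(b)** The upper bound requires all nodes, including hidden ones, to share one known window. Heterogeneous windows may lead to a different rate. **(c)** Estimator (3) is designed for the proof. It discards most events and has large constants, and we make no claim about its performance at practical sample sizes.

## Appendix A. Notations

Put $Q=c_0B$ and $\Lambda=e^Q$, so that all CIFs lie in $[1/\Lambda,\Lambda]$. For a bounded function $Y$ on $\mathbb R$, write $(AY)(t)=\int_{t-1}^tY(s)\,ds$. Let $\varphi_l$ be the density of a sum of $l$ independent uniform variables on $[0,1]$, so that $A^lY=\varphi_l*Y$. Constants implicit in $O(\cdot)$ depend only on $g$ and $B$.

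## Appendix B. Proofs of main results

Appendix B.1 prepares the upper bound, Appendix B.2 prepares the lower bound, and Appendix B.3 proves the theorems.

### B.1 Preliminary lemmas on model (1)

We construct (1) by thinning. The construction and the backward exploration below follow the ideas of Kalikow-type decompositions (Galves and Löcherbach, 2013) and clans of ancestors (Ferrari et al., 2002).

Node $v$ issues *proposals* at Poisson rate

$$\Lambda_v=\exp\Big\{w_{0,v}+c_0\sum_u\max(w_{u,v},0)\Big\}\in[1/\Lambda,\Lambda].$$

Each proposal carries an independent Poisson set of *queries* $(u,y)\in\mathcal V\times[0,c_0]$ with intensity $|w_{u,v}|\,dy$. Their expected number is at most $Q$. A proposal at time $t$ is accepted unless one of its queries satisfies

$$w_{u,v}<0,\ y<x_u(t-)\qquad\text{or}\qquad w_{u,v}>0,\ y>x_u(t-).$$

The acceptance probability is $\lambda_v(t)/\Lambda_v$, so the accepted proposals follow (1).

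Fix $i\ne j$ and one block, and shift time so that the block is $(0,m+2]$. Throughout this subsection we condition on the events of all nodes up to time 0, called the *past*. Define the *strips* $S_k=(k,k+h]$ for $0\le k\le m+1$. A point $k+h\theta$ of $S_k$ has *offset* $\theta$.

Insert two *tagged* proposals with fresh queries, one for $i$ at $s=m+h\theta$ and one for $j$ at $t=m+1+h\theta'$. Let $q(\theta,\theta')$ be the probability of *success*, meaning that both are accepted and the block is usable.

The Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that an expected sum over pairs of distinct Poisson points equals the integral, against the product intensity, of the expected summand with the two points inserted. Consequently, the two offsets of a usable block have sub-probability density

$$\Lambda_i\Lambda_jh^2\,q(\theta,\theta'),\qquad\text{and}\qquad \Delta=\theta'-\theta.\tag{B.1}$$

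**Lemma B.1 (The jump).** *We have $q\ge c$. For each $\theta\in(0,1)$, the limits $q_\pm(\theta)=\lim_{u\downarrow0}q(\theta,\theta\pm u)$ exist and satisfy $q_-=e^{w_{i,j}g(1)}q_+$.*

**Proof.** Success occurs if the tagged proposals carry no queries and nodes $i,j$ issue no other proposals in $(m,m+2]$. This has probability at least $e^{-2Q-4\Lambda}$.

For the limits, force the acceptance of the tagged proposal of $j$. Then $q$ is the expectation of $\mathrm I(\text{success})\,\lambda_j(t)/\Lambda_j$ in the forced process. Since $\mathcal V$ is finite, almost surely some neighborhoods of $s$ and $s+1$ contain no untagged proposal. For $t$ close enough to $s+1$, on either side, all other decisions in the block are then the same, and so are the values $x_u(t-)$ for $u\ne i$. On success, $x_i(t-)$ equals $g(1)$ if $t<s+1$ and $0$ if $t>s+1$. Dominated convergence completes the proof. ∎

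For a time $r$, define the enlarged window $J(r)=(k-1,k+h]$ if $r\in S_k$, and $J(r)=[r-1,r)$ otherwise. The *clan* is the smallest set of proposals in the block that

- contains all proposals of $i$ and $j$ in $(m,m+1+h]$, including the tagged ones;
- contains all proposals of $u$ in $J(r)$ whenever it has a member at time $r$ with a query to $u$.

Link two clan members if they lie in the same or adjacent strips and one queries the node of the other. The *cluster* consists of the tagged proposals and all members connected to them by links. Let $K$ be its number of untagged members, and put $\eta=\mathrm P(K\ge m)$.

Every strip is either contained in $J(r)$ or disjoint from it. Hence the clan, the cluster and $K$ do not depend on any offset.

**Lemma B.2 (Polynomial approximation).** *There are polynomials $p_\pm(\theta,\theta')$ of total degree less than $m$ such that $|q-p_\pm|\le\eta$ on $\{\pm(\theta'-\theta)>0\}$.*

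**Proof.** Condition on everything except the offsets of the untagged cluster members. These $K$ offsets are independent and uniform. Suppose that $K<m$. Then the cluster misses $S_0$, because a chain of links from a tagged proposal to $S_0$ visits each of $S_{m-1},\dots,S_0$.

Success is determined by the decisions on clan members. These are determined, recursively, by the queries and by the answers to questions of one type: if a clan member queries $u$, does a given proposal or past event of $u$ lie in that member's window?

Consider such a question involving a cluster member. Past events lie in no window of a cluster member, since the cluster misses $S_0$. If the other point is a proposal outside the same and adjacent strips, the answer does not depend on the offset. The answer can depend on offsets only if the querying member lies in some $S_k$ and the queried proposal lies in $S_{k-1}\cup S_k$. In that case both are linked cluster members, and the answer is determined by which offset is larger.

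Success therefore depends only on the ordering of the $K+2$ cluster offsets. For $\theta<\theta'$, each compatible ordering has probability

$$\frac{\theta^{k_1}(\theta'-\theta)^{k_2}(1-\theta')^{k_3}}{k_1!\,k_2!\,k_3!},\qquad k_1+k_2+k_3=K,$$

and the case $\theta>\theta'$ is symmetric. After taking expectations, $\mathrm P(\text{success},K<m)$ is a polynomial of degree less than $m$ on each triangle. It differs from $q$ by at most $\eta$. ∎

**Lemma B.3 (Size of the cluster).**

*(i) If $\gamma=16Q\Lambda$ and $h=e^{-m-\gamma(m+2)}/(2\gamma)$, then $\eta\le7e^{-m^2}$.*

*(ii) If $\sum_v|w_{u,v}|\le B$ for all $u$, and $h$ is a sufficiently small constant, then $\eta\le e^{1-m}$.*

**Proof.** (i) We bound the number of all untagged clan members in strips. Explore the clan one query at a time, revealing only proposals not yet seen. This exploration is dominated by a branching process in which an individual at $r$ makes a Poisson$(Q)$ number of queries, and each query yields an independent Poisson process of children with rate $\Lambda$ on $J(r)\cap(0,m+2]$.

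Put $z=e^m$ and $S=\bigcup_kS_k$. Let $\psi_l(r)$ be the expectation of $z$ raised to the number of individuals in $S$ among the first $l$ generations, starting with an individual at $r$. Then $\psi_0=1$ and

$$\psi_{l+1}(r)=z^{\mathrm I(r\in S)}\exp\{Q(e^{I_l(r)}-1)\},\qquad I_l(r)=\Lambda\int_{J(r)\cap(0,m+2]}(\psi_l-1).$$

Let $e_r=e^{\gamma(r-m-2)}\le1$. We show by induction that $\psi_l(r)-1\le2z\,\mathrm I(r\in S)+e_r$. The set $J(r)$ meets at most two strips and ends by time $r+h$. Also $4zh\le2e_r/\gamma$ and $e^{\gamma h}\le2$. The induction hypothesis thus gives

$$I_l(r)\le\Lambda\big(4zh+e^{\gamma h}e_r/\gamma\big)\le\frac{4\Lambda e_r}{\gamma}=\frac{e_r}{4Q}.$$

Applying $e^x-1\le2x$ on $[0,1]$ twice yields $\exp\{Q(e^{I_l(r)}-1)\}\le1+e_r\le2$, which closes the induction.

The clan starts from two uncounted tagged individuals and two initial queries, to $i$ and to $j$. Hence $\mathrm Ez^K\le2^2(e^{1/4})^2<7$, and Markov's inequality gives (i).

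(ii) Enlarge the cluster by linking all proposals in strips, whether or not they belong to the clan. Process its members one at a time. For a member of node $u$, first reveal its queries. Then find all unseen proposals in the same and adjacent strips that belong to a queried node or that query $u$.

Each queried node contributes a Poisson number with mean at most $3\Lambda h$. By the bound on outgoing weights, the proposals that query $u$ contribute a Poisson number with mean at most $3\Lambda hQ$. A newly found proposal may be known to query $u$ and known not to query some other nodes. Its remaining queries are still Poisson.

The numbers of new members are therefore dominated by independent copies of $\xi$, where $\xi$ is Poisson with mean $3\Lambda h(1+Q+Q')$ given $Q'\sim\mathrm{Poisson}(Q)$. For a small constant $h$, we have $\mathrm Ee^{2\xi}\le e$. Thus

$$\eta\le\mathrm P(\xi_1+\dots+\xi_{m+1}\ge m)\le e^{m+1-2m}.\qquad∎$$

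### B.2 Supporting lemmas on feed-forward circuits

We first work with infinite populations and return to finite networks in Appendix B.3. Restoring signals through populations goes back to von Neumann (1956). Forming products from differences of a smooth activation is standard in approximation theory (Pinkus, 1999).

A *source* is a stationary Poisson process with rate in $[1,2]$, independent of the other sources. A *circuit* is a finite list of processes on $\mathbb R$. A *readout* is a real affine combination of members of the list. Its *cost* is the $L_1$-norm of its coefficients, including the constant. Each member of the list is either the covariate $x_v$ of a source, or a *unit* $G(Ae^Y)$, where $Y$ is a readout of earlier members with cost at most $B$.

Write $z_v=x_v/g(1)$. If source $v$ has a single event, at $t_v$, then $z_v$ is the indicator of $[t_v,t_v+1)$. Note that $G$ is entire, with $0\le G\le c_0$ and $0<G'\le c_0$ on $[0,\infty)$.

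**Lemma B.4 (Gates).** *There are $\omega\in(0,1)$ and analytic maps $\Pi_0(Y)$, $\Pi_1(Y,Z)$, $\Pi_2(Y,Z)$ on bounded complex functions with the following properties.*

*(a) Each vanishes if one of its arguments is identically zero. Their lowest-order terms are $\omega$ times*

$$AY,\qquad A(YZ),\qquad(AY)(AZ).\tag{B.2}$$

*(b) If the arguments are bounded by 1, so is the value.*

*(c) If the arguments are readouts of cost at most $1/8$, the value is a readout of $O(1)$ new units with cost at most $1/8$.*

**Proof.** For $\nu\in[1,2]$, let $\Psi_\nu(Y)=G(\nu Ae^Y)-G(\nu)$. If $|Y|\le1$, Taylor's formula and Hölder's inequality give, pointwise in time,

$$\Psi_\nu(Y)+\Psi_\nu(-Y)=\nu G'(\nu)A(Y^2)+\nu^2G''(\nu)(AY)^2+O\big(A(|Y|^3)\big).$$

The ratio $\nu G''(\nu)/G'(\nu)$ is not constant on $[1,2]$. Otherwise, analytic continuation to $\nu=0$ would show that the constant is zero, making $G$ affine and unbounded. Combining two values of $\nu$, we obtain even maps with

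$$\Sigma_1(Y)=A(Y^2)+O\big(A(|Y|^3)\big),\qquad\Sigma_2(Y)=(AY)^2+O\big(A(|Y|^3)\big).\tag{B.3}$$

Set $\Pi_0=\omega\Psi_1/G'(1)$ and $\Pi_k(Y,Z)=\omega\{\Sigma_k(Y+Z)-\Sigma_k(Y-Z)\}/4$ for $k=1,2$. Evenness and (B.3) give (a). A small $\omega$ gives (b) and the cost in (c). The new units have inputs $\log\nu\pm Y\pm Z$, whose cost is at most $\log2+1/4<B$. ∎

The next lemma is the only place where $B>B_0$ is used.

**Lemma B.5 (Coincidence detector).** *There are constants $c_1,C_1>0$ for which the following holds for all large $n$ divisible by 8. Put $\delta=e^{-c_1n}$ and $\sigma=e^{-C_1n}$. Some circuit with two sources $a,b$ and $O(n)$ units has a readout $\Gamma_0$, of cost $O(1)$ and with values in $[0,1]$, such that when each source has a single event:*

*(a) $\Gamma_0\ge1/2$ everywhere if $|t_a-t_b|\le\sigma$;*

*(b) $\Gamma_0\le\delta^2$ on $[t_b+n/2,\ t_b+3n+2]$ if $t_a-t_b\ge\delta$.*

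**Proof.** Choose $w$ with $1/G'(1)<w<B/\{1+G(1)\}$. By Sard's theorem, we may take $1/w$ to be a regular value of $y\mapsto\{G(e^y)-G(1)\}/y$ on $(0,\infty)$. The function

$$f(y)=w\{G(e^y)-G(1)\}$$

is increasing and bounded, with $f(0)=0$ and $f'(0)>1$. Its smallest positive fixed point $y^*$ satisfies $f'(y^*)<1$. Hence, for some $\gamma_0>1$,

$$f(y)\ge\gamma_0y\ \text{ on }[0,y^*/2],\qquad y^*-f(y)\le(y^*-y)/\gamma_0\ \text{ on }[y^*/2,y^*].\tag{B.4}$$

Define $\mathcal TY=w\{G(Ae^Y)-G(1)\}$. This readout has cost at most $B$, so $\mathcal T$ can be iterated. For $0\le Y\le y^*$, Jensen's inequality and the bound on $G'$ give

$$AY\le f(AY)\le\mathcal TY\le\min(y^*,\,C\,AY).\tag{B.5}$$

Let $Y_0=\omega'\Sigma_1(\omega'(z_a-z_b))$, with $\omega'>0$ a small constant. Its cost is at most $B$, and by (B.3),

$$c\,A\{(z_a-z_b)^2\}\le Y_0\le\min\big[y^*,\,A\{(z_a-z_b)^2\}\big].$$

With $L=7n$ and $r=n/8$, define

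$$Z=\frac1L\sum_{l=1}^L\mathcal T^lY_0,\qquad\Gamma_0=1-\frac{\mathcal T^{2r}Z}{y^*}.$$

In case (a), $Y_0\le2\sigma$. Then (B.5) gives $\mathcal T^{2r}Z\le2\sigma C^{L+2r}\le y^*/2$ when $C_1$ is large.

For (b), take $\delta=\gamma_0^{-r/2}$. Let $U_l$ be the random walk from 0 with uniform steps on $[0,1]$. It cannot jump over an interval of length one. Thus, for $0\le u\le(L-1)/2$,

$$\sum_{l=1}^L\varphi_l(u)=\sum_{l=0}^{L-1}\mathrm P(u-1<U_l\le u)\ge\mathrm P(U_{L-1}>u-1)\ge\tfrac12 .$$

Since $(z_a-z_b)^2=1$ on $[t_b,t_b+\delta)$, this and (B.5) give $Z\ge c\delta/L$ on $[t_b+2,\,t_b+3n+2]$.

By (B.5), if $Y\ge y$ on an interval, then $\mathcal TY\ge f(y)$ on that interval with its first unit of length removed. For large $n$, (B.4) shows that $r$ iterations raise $c\delta/L$ to at least $y^*/2$. A further $r$ iterations raise it to at least $y^*(1-\gamma_0^{-r})$. As $2+2r\le n/2$, this proves (b). ∎

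We now use the detector to sample $x_1$ over a very short interval. A *formula* is a tree whose internal vertices apply the operations (B.2).

**Lemma B.6 (Fast sampling).** *Use $n+2$ auxiliary sources $a,b,v_1,\dots,v_n$. There is a formula $\Phi$ of size $O(n)$, with leaves among $x_1$, $\Gamma_0$, $z_v$ and $1-z_v$, in which $z_v$ occurs as a leaf for every auxiliary source $v$, such that the following holds. If each auxiliary source has a single event, then*

$$\int_{\mathbb R^{n+2}}\Phi(t)\,dt_a\,dt_b\,dt_{v_1}\cdots dt_{v_n}=\int_0^2H(u)\,x_1(t-u)\,du,\tag{B.6}$$

*where $H\ge0$ is a fixed function with $\int_0^2H\ge e^{-Cn^2}$ and $\int_\delta^2H\le\delta\int_0^2H$.*

**Proof.** *A delay line.* Put $R_0=z_b$ and

$$R_l=A\Big[(1-z_{v_l})\,A\big[z_{v_l}\,A[(1-z_{v_l})R_{l-1}]\big]\Big],\qquad1\le l\le n.$$

At time $t$, the expression inside the outer bracket integrates $R_{l-1}(s)$ over pairs $(s,s')$ with $0<t-s'<1$ and $0<s'-s<1$, subject to

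$$s<t_{v_l}\le s'<t_{v_l}+1\le t.$$

This forces $u=t-s\in(1,2)$. For such $u$, the constraints reduce to $t_{v_l}\in(s,t-1]$ and $s'\in(t-1,s+1)$. Integrating over $t_{v_l}$ therefore turns $R_l$ into $A(k*R_{l-1})$, where $k(u)=(u-1)(2-u)\,\mathrm I(1<u<2)$. By Tonelli's theorem, the integral of $(AR_n)(s)$ over $t_{v_1},\dots,t_{v_n}$ equals $\rho(s-t_b)$, where

$$\rho=\varphi_{n+2}*k^{*n}.$$

This function is non-negative, has mass at most one, and is supported on $[n,3n+2]$.

*The formula.* Let $p=2^\ell=O(n)$, to be chosen below. Put $\Gamma_{l+1}=A(\Gamma_l^2)$ and $\Gamma=A\Gamma_\ell$. For large $n$ we have $\ell+1\le n/2$. Lemma B.5 then gives $\Gamma\ge2^{-p}$ in case (a), and $\Gamma\le\delta^{2p}$ on $[t_b+n,\,t_b+3n+2]$ in case (b). Define

$$\Phi=A^2\big[\Gamma\cdot(AR_n)\cdot x_1\big]\cdot A^{n-1}z_a .$$

This is a formula of size $O(n+p)$. It satisfies (B.6) with

$$H(u)=\varphi_2(u)\iint\Gamma(t-u)\,\rho(t-u-t_b)\,\varphi_n(t-t_a)\,dt_a\,dt_b,$$

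which does not depend on $t$, by shift invariance.

*Concentration of $H$.* The integrand vanishes unless $n\le t-u-t_b\le3n+2$ and $t-t_a\le n$. These conditions imply $t_a-t_b\ge u$. Case (b) therefore applies whenever $u\ge\delta$, so that $\int_\delta^2H\le\delta^{2p}$.

For a lower bound, restrict each of $u$, $t-u-t_b-n$ and $n-(t-t_a)$ to $(0,\sigma/3)$. Their sum is $t_a-t_b$, so case (a) applies. The functions $\varphi_2$, $\rho$ and $\varphi_n$ are convolutions of $O(n)$ copies of $\varphi_1$ and $k$. Each copy has mass at least $\sigma_1^2/4$ within $\sigma_1=\sigma/(6n+6)$ of either end of its support. Hence

$$\int_0^2H\ge2^{-p}e^{-C_2n^2},$$

with $C_2$ independent of $p$. Let $p$ be the least power of two exceeding $1+C_2n/c_1$. Since $2\delta\le1$ for large $n$, the ratio of the two integrals is at most $\delta^pe^{C_2n^2}\le\delta$. ∎

Actual sources have many events, and the gates agree with (B.2) only to leading order. One step of Richardson-type extrapolation removes both defects.

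**Lemma B.7 (Extracting a Taylor coefficient).** *Let $1\le k\le D$ be integers, and put $s_l=1+l/D$ for $0\le l\le D$. There are real weights $\zeta_l$ with $\sum_l|\zeta_l|\le17^D$ such that*

$$\Big|\sum_l\zeta_lF(s_l)-F_k\Big|\le e^{-D}\sup_{|s|\le100}|F(s)|$$

*for every function $F(s)=\sum_jF_js^j$ analytic on $|s|\le100$.*

**Proof.** Let $\zeta_l$ be the coefficient of $s^k$ in the $l$th Lagrange basis polynomial for these nodes. Then $|\zeta_l|\le(3D)^D/\{l!(D-l)!\}$, so $\sum_l|\zeta_l|\le(6e)^D\le17^D$. The rule is exact for polynomials of degree at most $D$. By Cauchy's estimates, the Taylor remainder on $[1,2]$ is at most $50^{-D}\sup|F|$. Finally, $17/50<1/e$. ∎

### B.3 Proofs of main theorems

**Proof of Theorem 2.** Let $y_l^\pm$ be the contribution of block $l$ to $Y^\pm$, and let $\mathrm E_l$ denote expectation given the events of all nodes before that block. By (B.1),

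$$\mathrm E_ly_l^+=\Lambda_i\Lambda_jh^2\int_0^1\kappa(u)\int_0^{1-u}q(\theta,\theta+u)\,d\theta\,du .$$

Let $\bar\eta$ be the applicable bound in Lemma B.3, which holds for every past. Replacing $q$ by $p_+$ changes the double integral by at most $(m+1)\bar\eta$. The inner integral then becomes a polynomial in $u$ of degree at most $m$. By (2), the double integral becomes $\int_0^1p_+(\theta,\theta)\,d\theta$, which is within $\bar\eta$ of $\int_0^1q_+$. The same argument applies to $y_l^-$.

Put $\pi_l=\Lambda_i\Lambda_jh^2\int_0^1q_+$. By Lemma B.1, $\pi_l\ge ch^2$ and

$$|\mathrm E_ly_l^+-\pi_l|+\big|\mathrm E_ly_l^--e^{w_{i,j}g(1)}\pi_l\big|\le Cm\bar\eta h^2 .$$

Let $x=\log(4d^2/\alpha)\le2\log(d/\alpha)$. Since $|y_l^\pm|\le(m+1)^2$, the Azuma–Hoeffding inequality and a union bound show that, with probability at least $1-\alpha$,

$$\Big|Y^\pm-\sum_l\mathrm E_ly_l^\pm\Big|\le(m+1)^2\sqrt{2n_Tx}$$

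for both signs and all pairs. On this event, $Y^+$ and $Y^-$ approximate $\sum_l\pi_l$ and $e^{w_{i,j}g(1)}\sum_l\pi_l$, respectively, with relative error at most

$$\epsilon=C\big(m\bar\eta+m^2h^{-2}\sqrt{x/n_T}\big).$$

The random factor $\sum_l\pi_l$ cancels in (3). Hence $|\widehat w_{i,j}-w_{i,j}|\le4\epsilon/g(1)$ whenever $\epsilon\le1/2$, and it suffices to make $\epsilon$ a small constant multiple of $\beta$.

In case (i), take $m=\lceil\sqrt{\log(1/\beta)}\rceil+m_0$, with $m_0$ a large constant, and take $h$ from Lemma B.3(i). Then $m^2\ge\log(1/\beta)+m_0m$, so $m\bar\eta\le7\beta e^{-m_0}$. The second term of $\epsilon$ is small enough once

$$T\ge Cm^5h^{-4}\beta^{-2}x,$$

and $Cm^5h^{-4}\le\exp\{C'\sqrt{\log(1/\beta)}\}$.

In case (ii), take $m=\lceil2\log(1/\beta)\rceil+m_0$ and a constant $h$. Again $m\bar\eta$ is a small multiple of $\beta$, and the same requirement on $T$ gives the stated bound. ∎

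**Proof of Theorem 3.** *Step 1: from the formula to a circuit.* Multiply every leaf of $\Phi$ by $\varepsilon$, and replace every operation by its gate from Lemma B.4. Call the result $\Phi_\varepsilon$. Choose a constant $\varepsilon_0\in(0,1]$ such that the scaled leaves are bounded by 1 and have cost at most $1/8$ whenever $|\varepsilon|\le\varepsilon_0$.

For every configuration of the sources, $\Phi_\varepsilon$ is analytic and bounded by 1 on this complex disc. For real $\varepsilon$, it is a readout of the units of the last gate, with cost at most $1/8$. If $\Phi$ has $n_1$ leaves and $n_2$ internal vertices, Lemma B.4(a) and induction on the tree give

$$\Phi_\varepsilon=\omega^{n_2}\varepsilon^{n_1}\Phi+\text{higher powers of }\varepsilon.\tag{B.7}$$

The circuit has depth $O(n)$. Thus $\Phi_\varepsilon(t)$ depends only on source events in $W=(t-L_0,t]$, where $L_0=O(n)$, and events outside $W$ may be deleted. If an auxiliary source has no event in $W$, its leaf $z_v$ is then identically zero, and Lemma B.4(a) gives $\Phi_\varepsilon(t)=0$.

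*Step 2: extrapolation.* Put $L_1=(n+2)L_0$. Fix the path of node 1 and define

$$F(s)=\sum_{k_1,\dots,k_{n+2}\ge1}\frac{s^{k_1+\dots+k_{n+2}}}{k_1!\cdots k_{n+2}!}\int_{W^{k_1+\dots+k_{n+2}}}\Phi_{s\varepsilon_0/100}(t),$$

where the $l$th auxiliary source has $k_l$ events and the integral is over their times. The function $F$ is analytic on $|s|\le100$ and bounded there by $e^{100L_1}$. For $s\in[1,2]$,

$$F(s)=e^{sL_1}\,\mathrm E\big\{\Phi_{s\varepsilon_0/100}(t)\mid N_1\big\}\quad\text{when all auxiliary sources have rate }s.\tag{B.8}$$

By (B.7), only the term with all $k_l=1$ contributes to the coefficient of $s^{n_1+n+2}$. By Step 1, its integral may be extended from $W^{n+2}$ to $\mathbb R^{n+2}$. By (B.6), this coefficient equals $\chi\,(\bar H*x_1)(t)$, where

$$\bar H=H\Big/\int_0^2H,\qquad\chi=\omega^{n_2}(\varepsilon_0/100)^{n_1}\int_0^2H\ \ge\ e^{-Cn^2}.$$

Apply Lemma B.7 with $D$ a large constant multiple of $n^2$. This gives

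$$\Big|\chi^{-1}\sum_l\zeta_lF(s_l)-(\bar H*x_1)(t)\Big|\le\delta .$$

We have $\mathrm P\{x_1(t)\ne x_1(t-u)\}\le2u$, and $\bar H$ has mass at most $\delta$ beyond $\delta$. Jensen's inequality thus yields

$$\mathrm E\{x_1(t)-(\bar H*x_1)(t)\}^2\le3c_0^2\delta .$$

For each $s_l$, replace the conditional expectation in (B.8) by an average over $M$ copies of the circuit. The copies share node 1 and have independent auxiliary sources. The resulting readout has cost at most $17^De^{2L_1}/\chi\le e^{Cn^2}$, whatever $M$ is, and its coefficients do not depend on $t$. The replacement adds an $L_2$-error of at most $e^{Cn^2}/\sqrt M$.

*Step 3: from the circuit to a network.* Replace each unit by a population of $M$ nodes. Give each of them the unit's input as log-CIF, with every earlier unit replaced by the average covariate of its population. This preserves costs and yields an acyclic network satisfying C2. Construct its stationary version node by node.

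Given all earlier nodes, a population with input $\widehat Y$ consists of independent Poisson processes with intensity $e^{\widehat Y}$. Its average covariate has conditional mean $G(Ae^{\widehat Y})$ and conditional variance at most $c_0^2/M$. Moreover,

$$\big|G(Ae^{\widehat Y})-G(Ae^Y)\big|\le c_0\Lambda\,A|\widehat Y-Y|.$$

By induction, the $L_2$-error at depth $k$ is at most $C^k/\sqrt M$. Taking $M=\lceil e^{C'n^2}\rceil$ with $C'$ large gives a combination $X$ of cost at most $e^{Cn^2}$ with $\mathrm E(x_1-X)^2\le C\delta$. The network has $e^{O(n^2)}$ nodes, and $X$ does not use $x_1$ itself.

Finally, drive this stationary network and the network started empty at time 0 with the same proposals. By induction on depth, all their covariates agree after a time $O(n)$. ∎

**Proof of Theorem 1.** Under C3, the event in Theorem 2(i) implies $\mathrm{SHD}=0$ after thresholding. This gives the upper bound. The middle inequality holds by definition.

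For the lower bound, take the largest admissible $n$ for which the cost bound in Theorem 3 is at most $\beta^{-1/2}$. Then $n$ is of order $\sqrt{\log(1/\beta)}$. Record node 1 of that network, hide the other nodes, and add childless recorded nodes $2,\dots,d$. Consider the following laws.

- Under $\mathrm P_0$, every added node has log-CIF $\beta X$. There is no edge between recorded nodes.
- Under $\mathrm P_j$, for $2\le j\le d$, node $j$ has log-CIF $\beta x_1$ instead. The only edge between recorded nodes is $1\to j$.

All these networks satisfy C1–C3 and share a causal order.

The nodes other than $j$ have the same joint law under $\mathrm P_j$ and $\mathrm P_0$. Given them, $N_j$ is a Poisson process. For log-intensities $y,y'\in[-Q,Q]$, the Kullback–Leibler rate is $e^y(y-y')-e^y+e^{y'}\le\Lambda(y-y')^2/2$. Hence, for the laws of *all* nodes on $[0,T]$,

$$\mathrm{KL}(\mathrm P_j\|\mathrm P_0)\le C\beta^2\int_0^T\mathrm E\{x_1(t)-X(t)\}^2dt\le C\big(T\beta^2e^{-cn}+n\beta\big).\tag{B.9}$$

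The term $n\beta$ covers the initial interval of length $O(n)$, on which $|x_1-X|\le C\beta^{-1/2}$.

Suppose that a procedure errs with probability at most $\alpha$ under each of these laws. For some $j$, it reports the graph $\{1\to j\}$ with probability at most $\alpha/(d-1)$ under $\mathrm P_0$. It reports that graph with probability at least $3/4$ under $\mathrm P_j$. By the data-processing inequality and $(d-1)/\alpha\ge4$,

$$\mathrm{KL}(\mathrm P_j\|\mathrm P_0)\ge\frac34\log\frac{d-1}\alpha-\log2\ge\frac16\log\frac d\alpha .$$

Since $n\beta\to0$ as $\beta\to0$, comparison with (B.9) gives $T\ge c\beta^{-2}e^{cn}\log(d/\alpha)$ for small $\beta$. This is the lower bound, after decreasing $c$ and $\beta_0$. ∎

**Proof of Corollary 1.** For the upper bound, truncate (3) to $[-B,B]$ and apply Theorem 2(i) with $d=2$, $\alpha=1/T$ and $\beta=T^{-1/2}e^{C'\sqrt{\log T}}$, where $C'$ is large. The risk is at most $\beta/2+2B/T$.

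For the lower bound, take $\beta=T^{-1/2}e^{c'\sqrt{\log T}}$ with $c'$ small. The preceding proof with $d=2$ shows that every test between $\mathrm P_0$ and $\mathrm P_2$ errs with probability above $1/4$ under one of them. Applying this to the test $\mathrm I(\widehat w>\beta/2)$ shows that the maximal risk of $\widehat w$ is at least $\beta/8$. ∎
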